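# Tight Horizon Bounds for First-Come-First-Served Collision Avoidance with Dynamically Appearing Aircraft

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed air traffic control, new aircraft can appear at any time. We ask how far from the existing traffic they must appear so that separation can be maintained forever. We consider planar aircraft with a common constant speed, minimum turning radius $R$, and protected distance $p\le R/16$. An adversary chooses the time, position, and heading of each appearance. The newcomer then files a flight plan that is never revised, and no aircraft leaves. We prove that the smallest safe appearance distance for $2\le n\le\infty$ aircraft is
$$\Theta\Big(\sqrt{Rp\,\min\{n,L\}}\Big),\qquad L=\frac{\ln(R/p)}{\ln\ln(R/p)}.$$
Thus unboundedly many aircraft need asymptotically far less than the distance of order $R$ that reserved-disc protocols use. Yet no fixed number of aircraft exhibits the worst case, even up to a constant factor.

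## 1 Introduction

Distributed hybrid systems combine continuous motion and discrete control with a changing set of participants [11]. Their safety requirements concern every moment of a run, including the moments just after a new participant has joined. Hou's quantified differential temporal dynamic logic (QdTL) expresses such requirements [6]. Its case study is a roundabout maneuver for arbitrarily many aircraft, in which further aircraft may appear within a "horizon of relevance".

The size of this horizon is not discussed there. The verified formulas assume a compatibility condition that determines the velocity of a newcomer from its position, and an aircraft arriving from outside need not satisfy it. So suppose that new aircraft can appear at any time and with any heading, anywhere at distance at least $D$ from the present ones. *How large must $D$ be?*

Two bounds are easy. A head-on pair needs $D\ge\sqrt{Rp}$. If $D\ge4R+p$, every aircraft can circle in a disc of its own. Between these bounds, circles overlap and the adversary can keep inserting aircraft into the gaps of moving traffic. It is then unclear whether any distance $o(R)$ works for an unbounded number of aircraft.

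In this paper, we close this gap for first-come-first-served control, where each newcomer must adapt to the plans already filed. Our contributions, for planar aircraft of equal speed that never leave, are:

- We show that $O(\Lambda)$ aircraft defeat every such protocol at distance $\sqrt{\Lambda Rp}$, for all $\Lambda\ge 2$ up to a constant multiple of $L$.
- We construct a protocol that is safe for infinitely many appearances at distance $O(\sqrt{LRp})$. For large $R/p$, it is a small perturbation of the flow in which all aircraft turn at one common rate.
- We obtain matching bounds for every finite number of aircraft as well.

The results are asymptotic in $R/p$, and the constants are large. They concern separation only, and aircraft have no destinations.

## 2 Related Work

Roundabout maneuvers were studied by Tomlin, Pappas, and Sastry [15], and a flyable version was verified by Platzer and Clarke [12]. The verifications for arbitrarily many aircraft in [6, 10] rely on compatible velocities.

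For arbitrary headings, the closest results reserve space for circling. Pallottino et al. [9] and Loos, Renshaw, and Platzer [8] prove safety for any number of aircraft by keeping reserved discs apart. Squires et al. [14] obtain a barrier function from a sensing range above $4R+p$, in the case of equal radii. These controllers also let aircraft pursue goals, but their distances are linear in $R$. We know of no earlier sublinear bound under dynamic appearance.

First-come-first-served control is the online form of prioritized planning [3]. Hand, Mao, and Feron [5] study it for intersecting flows, with maneuvers modeled as instantaneous offsets. For our question, the time needed to build up an offset is the main difficulty.

Our proofs borrow three ideas from routing and load balancing. Refining a plan over many scales with the Lovász local lemma follows Leighton, Maggs, and Rao [7]. Our exponential potential follows Raghavan [13] and Aspnes et al. [1]. An adversary that narrows down a hidden target appears in Azar, Naor, and Rom [2].

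## 3 Air Traffic with Dynamic Appearance

### 3.1 Flight Plans

Write $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. At unit speed, the flight equations $\mathcal F_\omega$ of [6] read $x'=e_\theta$, $\theta'=\omega$. A *flight plan* from $(t_0,x_0,\theta_0)$ is a solution on $[t_0,\infty)$ with these initial values and a measurable turn rate $|\omega|\le1/R$. Every flight plan satisfies
$$|x(t)-x_0-(t-t_0)e_{\theta_0}|\le (t-t_0)^2/(2R).\tag{1}$$

### 3.2 The Appearance Game

**Definition 1 (Appearance Game).** Let $R,p,D>0$ and $2\le n\le\infty$. The game has $n$ rounds. In round $j$:

1. The *environment*, knowing all earlier plans, announces a time $t_j$, a position, and a heading $\theta_j$. The times are nondecreasing. The position must be at distance at least $D$ from the positions of all earlier aircraft at time $t_j$.
2. The *protocol* answers with a flight plan from these data, which aircraft $j$ follows forever.

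A protocol is *safe* if, in every play, any two aircraft are at distance at least $p$ whenever both exist. The *horizon* $H_n(R,p)$ is the infimum of all $D$ that admit a safe protocol.

Safety is the temporal property $[(\mathit{appear}\cup\mathit{fly})^*]\,\Box\,\forall i,j\ \mathcal P(i,j)$. Here $\mathcal P$ is the separation formula of [6], the airspace is initially empty, and the quantifiers range over existing aircraft. We allow arbitrary strategies as protocols and argue semantically.

### 3.3 Size of the Horizon

**Theorem 1 (Horizon).** *There are absolute constants $c,C>0$ such that, for all $R\ge16p$ and $2\le n\le\infty$,*
$$c\sqrt{Rp\,\min\{n,L\}}\ \le\ H_n(R,p)\ \le\ C\sqrt{Rp\,\min\{n,L\}},\qquad L=\frac{\ln(R/p)}{\ln\ln(R/p)}.$$

In particular, an analysis of $n\le L$ aircraft underestimates $H_\infty$ by a factor $\Theta(\sqrt{L/n})$. Beyond $L$ aircraft, the horizon grows by at most a constant factor.

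The theorem follows from Propositions 1 and 2. In both, lengths and times are scaled so that $D=1$. All proofs are in the appendices.

## 4 Forcing a Conflict

**Proposition 1.** *There is $c_0>0$ with the following property. Let $D=1$ and $p=1/(\Lambda R)$, where $\Lambda\ge2$ is an integer with $\Lambda\ln\Lambda\le c_0\ln R$. Then no protocol is safe for $10\Lambda+2$ aircraft.*

Shortly after appearing, an aircraft can have moved sideways by only $O(1/R)=O(\Lambda p)$. So $O(\Lambda)$ well-placed crossing aircraft block all its options. The environment cannot place these blockers precisely, because the protocol steers them. Instead, it postpones the choice of the last aircraft's heading. After each blocker has filed its plan, the environment rotates the intended path of the last aircraft until that blocker is in the right place. Successive blockers cross at rapidly growing distances from the pivot, so each rotation barely affects the earlier ones.

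## 5 A Safe Protocol

Throughout this section, $D=1$, $p\le1/R$, and $R$ exceeds a sufficiently large absolute constant. All implied constants are absolute.

Every aircraft will stay close to a left-turning circle of radius $2R$. The traffic is then periodic, and each aircraft keeps blocking appearances along its own orbit. This limits the density of the traffic. Large perturbations of the circles prevent walls like those of Section 4, and smaller ones avoid individual aircraft.

### 5.1 Loops and Swerves

We regard a plan as a curve in space-time $\mathbb R\times\mathbb R^2$, parametrized by its heading. Put $T=4\pi R$. A *loop* from $(t_0,x_0,\theta_0)$ is a curve
$$Z(\theta)=(t_0,x_0)+\int_{\theta_0}^{\theta}\varrho(\alpha)\,(1,e_\alpha)\,d\alpha\qquad(\theta\in\mathbb R),\tag{2}$$
where $\varrho$ is a $2\pi$-periodic step function with values in $[R,3R]$, and the integral over one period is $(T,0)$. A loop describes a $T$-periodic flight plan with piecewise constant turn rate $1/\varrho$, extended to all times. The *reference circle* has $\varrho=2R$.

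The *age* of an aircraft at time $t$ is the distance from $t-t_0$ to $T\mathbb Z$. Angles between headings are taken in $[0,\pi]$. If $\theta$ is at angle $d$ from $\theta_0$, then the age at $Z(\theta)$ lies in $[Rd,3Rd]$.

The *$\varphi$-coordinates* of a vector $(t,x)$ are $(t,y,z)=(t,\ x\cdot e^\perp_\varphi,\ t-x\cdot e_\varphi)$. They measure time, sideways offset, and lag. The tangent $(1,e_{\varphi+\alpha})$ has coordinates $(1,\sin\alpha,1-\cos\alpha)$. Define the box
$$P(\varphi,\lambda)=\{|t|\le R\lambda,\ |y|\le R\lambda^2,\ |z|\le R\lambda^3\}.$$
Passing from $\varphi$ to $\varphi+\alpha$ replaces $y$ and $z$ by
$$y\cos\alpha-(t-z)\sin\alpha\qquad\text{and}\qquad z\cos\alpha-y\sin\alpha+t(1-\cos\alpha).\tag{3}$$
Hence $P(\varphi,\lambda)\subseteq O(1)P(\varphi+\alpha,\lambda)$ when $\lambda\le1$ and $\alpha=O(\lambda)$. We use this without further mention.

A *slot* $I$ is an arc of headings of length $\lambda\le\pi/10$. We write $P(I)=P(\varphi,\lambda)$, where $\varphi$ is its midpoint, and $kI$ for the concentric arc of length $k\lambda$.

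**Lemma 1 (Swerves).** *Let $I$ be a slot of length $\lambda$ with $\theta_0\notin3I$, and let $X\in\eta P(I)$. There is a step function of magnitude $O(\eta R)$, linear in $X$ and supported on $3I$, whose addition to $\varrho$ in (2) moves $Z(\theta)$ by exactly $X$ for $\theta\in2I$, by a vector in $O(\eta)P(\theta,\lambda)$ for $\theta\in3I$, and not at all elsewhere.*

We call this modification the *swerve by $X$ on $I$*. The effects of several swerves add. We fix a small absolute constant $\eta>0$ and use two kinds of slots, each with a *strength* $\eta_I$.

- *Spreading slots.* Cut the circle of headings at $\theta_0\pm\pi(0.9)^m$ for $m\ge0$, and keep the arcs of length $\lambda\ge1/R$. Such an arc is at distance $9\lambda$ from $\theta_0$. Its strength is $\eta\min\{1,1/(R\lambda^2)\}$.
- *Dodging slots.* Let $r_k=2^{k^3-1}$, and let $\ell$ be the largest $k$ with $r_k\le\sqrt R$. Choose $\lambda_1\in(\frac1{200R},\frac1{100R}]$ so that $2\pi/\lambda_1$ is a power of two, and put $\lambda_k=r_k\lambda_1$. For $1\le k\le\ell$, the slots of *level* $k$ cut the circle into arcs of length $\lambda_k$, starting at $\theta_0$. The four slots closest to $\theta_0$ carry no swerve. The others have strength $\eta2^{-k}$.

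An *admissible loop* results from the reference circle by swerves $X_I\in\eta_IP(I)$ on these slots.

**Lemma 2.** *If $\eta$ is small enough, then:*

(a) *Every such choice gives $R\le\varrho\le3R$.*

(b) *The swerves of levels at most $k$ together move $Z(\theta)$ by a vector in $P(\theta,\lambda_k)$.*

(c) *At every time, an admissible loop is within $1/10$ in position and $R^{-1/2}$ in heading of its reference circle.*

### 5.2 Gates

We measure congestion with test regions. Let $G$ be a large absolute constant, which is fixed in Appendix D.

**Definition 2 (Gate).** A *gate* $g$ has a size $r\in\{r_1,\dots,r_\ell\}$, a center $q\in R^{-2}\mathbb Z^3$ with time in $[0,T]$, and a heading $\varphi\in R^{-2}\mathbb Z\cap[0,2\pi]$. Its box, in $\varphi$-coordinates, is
$$q+\{|t|\le Gr,\ |y|\le Gr^2/R,\ |z|\le Gr/R\}.$$
A loop *passes* $g$ at $\theta$ if $Z(\theta)$ is in this box and $\theta$ is at angle at most $G/r$ from $\varphi$. A finite family of loops is *$K$-sparse* if every gate of size $r$ is passed by at most $K\sqrt r$ of them.

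Let $f_j(g)$ be the probability that aircraft $j$ would pass $g$ if its vectors $X_I$ were independent and uniform in $\eta_IP(I)$. This number depends only on the time, position, and heading of its appearance.

**Lemma 3 (Spreading).** *Suppose aircraft $1,\dots,i$ have appeared legally and the first $i-1$ fly admissible loops. Then $\sum_{j\le i}f_j(g)=O(\sqrt r\,\ln\ln R)$ for every gate $g$ of size $r$.*

### 5.3 Safety

Sparse traffic can be avoided without losing the randomness that Lemma 3 requires.

**Lemma 4 (Dodging).** *There is $c_1>0$ with the following property. Suppose the present loops are $K$-sparse, where $1\le K\le\ln R$ and $p\le c_1/(KR)$, and aircraft $i$ appears legally. Then it has a random admissible loop that always keeps distance at least $p$ from all present aircraft and passes each gate $g$ with probability $\tilde f_i(g)=O(f_i(g))$.*

The protocol selects an outcome of this random loop that keeps the traffic sparse.

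**Proposition 2.** *There are constants $c_*\in(0,1]$ and $R_*$ such that, for $D=1$, $R\ge R_*$, and*
$$p\le\frac{c_*}{R\,\min\{n,\ \ln R/\ln\ln R\}},$$
*some protocol that files only admissible loops is safe for $n$ aircraft.*

## 6 Conclusions and Future Work

We have determined, up to absolute constants, how far away new aircraft must appear under first-come-first-served control. The distance grows like $\sqrt n$ until $n$ reaches $\ln(R/p)/\ln\ln(R/p)$, and then it saturates.

Two variants remain open. If plans may be revised, our upper bound and the two-aircraft lower bound still hold, which leaves a gap of order $\sqrt L$. If the environment may also remove aircraft, our lower bound still holds, but the upper bound for unboundedly many appearances does not carry over. It would also be interesting to express the protocol as a quantified hybrid program and derive its safety in the QdTL calculus.

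## References

1. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44(3), 1997.
2. Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 18(2), 1995.
3. M. Erdmann and T. Lozano-Pérez. On multiple moving objects. *Algorithmica*, 2, 1987.
4. B. Haeupler, B. Saha, and A. Srinivasan. New constructive aspects of the Lovász Local Lemma. *J. ACM*, 58(6), 2011. Numbering as in arXiv:1001.1231.
5. T. Hand, Z.-H. Mao, and E. Feron. Stability of spatially distributed, intersecting aircraft flows under sequential conflict resolution schemes. arXiv:1010.0448, 2010.
6. P. Hou. Quantified differential temporal dynamic logic for verifying properties of distributed hybrid systems. arXiv:1207.2531, 2012.
7. F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14(2), 1994.
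8. S. M. Loos, D. Renshaw, and A. Platzer. Formal verification of distributed aircraft controllers. In *HSCC*, 2013.
9. L. Pallottino, V. G. Scordio, A. Bicchi, and E. Frazzoli. Decentralized cooperative policy for conflict resolution in multivehicle systems. *IEEE Trans. Robotics*, 23(6), 2007.
10. A. Platzer. Quantified differential invariants. In *HSCC*, 2011.
11. A. Platzer. A complete axiomatization of quantified differential dynamic logic for distributed hybrid systems. *Log. Methods Comput. Sci.*, 8(4), 2012.
12. A. Platzer and E. M. Clarke. Formal verification of curved flight collision avoidance maneuvers: A case study. In *FM*, 2009.
13. P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *J. Comput. Syst. Sci.*, 37(2), 1988.
14. E. Squires, R. Konda, P. Pierpaoli, S. Coogan, and M. Egerstedt. Safety with limited range sensing constraints for fixed wing aircraft. arXiv:2010.10883, 2020.
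15. C. Tomlin, G. J. Pappas, and S. Sastry. Conflict resolution for air traffic management: A study in multi-agent hybrid systems. *IEEE Trans. Automat. Contr.*, 43(4), 1998.

## A Proof of the Lower Bound

*Proof (of Proposition 1).* Let $m=10\Lambda+1$, and let $h_1,\dots,h_m$ be the multiples of $p$ in $[-5/R,5/R]$. Put
$$M=3m,\quad W=\frac{M^2}{R},\quad Q=\frac{1000W}{p}=1000M^2\Lambda,\quad \tau_j=WQ^j,\quad \alpha_j=\frac\pi3+\frac{j\pi}{3m}.$$
We have $M^2Q^m=\exp(O(\Lambda\ln\Lambda))$. So a small $c_0$ ensures $\tau_m\le R^{-1/2}$ and $R\ge10^4\Lambda^2$. In particular, $2\tau_m\le1/(50\Lambda)$.

*The blockers.* Starting with $\varphi_0=0$, the environment finds angles $\varphi_j$ and times $u_j$ such that the plan $x_j$ of aircraft $j\le m$ satisfies
$$x_j(u_j)=u_je_{\varphi_j}+h_je^\perp_{\varphi_j},\qquad |u_j-\tau_j|\le10W,\qquad|\varphi_j-\varphi_{j-1}|\le40Q^{-j}.\tag{4}$$
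This keeps $|\varphi_j|\le80/Q<0.1$.

In round $j$, write $\varphi=\varphi_{j-1}$, $\tau=\tau_j$, and $\alpha=\alpha_j$. Aircraft $j$ appears at time $-M$ at $\tau e_\varphi-(M+\tau)e_\alpha$ with heading $\alpha$. This is legal, because it is within $2\tau_m$ of $-Me_{\alpha_j}$, and these $m$ points are at least $2$ apart. Whatever plan is filed, (1) gives
$$|x_j(t)-\tau e_\varphi-(t-\tau)e_\alpha|\le W\qquad(-M\le t\le1).\tag{5}$$

Let $F(t)=|x_j(t)|-(t^2+h_j^2)^{1/2}$ and $\sigma=\pm10W$. Since $\tau\ge1000W$ and $|h_j|\le W$,
$$\big|F(\tau+\sigma)+\sigma(1-\cos(\alpha-\varphi))\big|\le\sigma^2/\tau+2W\le3W.$$
Also $1-\cos(\alpha-\varphi)\ge0.4$. So $F$ changes sign and has a zero $u_j$ within $10W$ of $\tau$.

The vectors $x_j(u_j)$ and $u_je_\varphi+h_je_\varphi^\perp$ have the same length, which is at least $0.99\tau$. By (5), they differ by at most $22W$. Hence a rotation by at most $40W/\tau=40Q^{-j}$ takes the second to the first. This defines $\varphi_j$ and proves (4).

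*The last aircraft.* Now let $\varphi=\varphi_m$. Since $|\varphi-\varphi_j|\le80Q^{-j-1}$ and $|x_j(u_j)|\le2\tau_j$,
$$|x_j(u_j)-u_je_\varphi-h_je^\perp_\varphi|\le160W/Q=0.16p\qquad(1\le j\le m).$$
The last aircraft appears at time $-3$ at $-3e_\varphi$ with heading $\varphi$. This is legal, because by (5) aircraft $j$ is then within $0.1$ of $-3e_{\alpha_j}$.

Let $x$ be its plan and $y_0=x(0)\cdot e^\perp_\varphi$. By (1), $|y_0|\le5/R$. For $0\le t\le1$, its sideways speed is at most $4/R$, and its lag $t-x(t)\cdot e_\varphi$ is at most $\int_0^4s^2/(2R^2)\,ds\le11/R^2$. Therefore
$$|x(t)-te_\varphi-y_0e_\varphi^\perp|\le p/4\qquad(0\le t\le2\tau_m).$$
Choose $j$ with $|h_j-y_0|\le p/2$. Then $|x(u_j)-x_j(u_j)|\le0.91p$. ∎

*Proof (of the lower bound in Theorem 1).* First let $D<\sqrt{Rp}$, and let two aircraft appear at time $0$ at $(\pm D/2,0)$, facing each other. Until time $D\le R$, the difference of their first coordinates decreases at rate at least $2\cos1>1$. When it vanishes, their distance is at most $D^2/R<p$ by (1). Thus $H_n\ge\sqrt{Rp}$.

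Next let $N=R/p$ and $\Lambda=\lfloor c'\min\{n,L\}\rfloor$, where $c'=\min\{1/11,c_0/4\}$. If $\Lambda<2$, the previous bound suffices. Otherwise take $D=\sqrt{\Lambda Rp}$ and rescale to $D=1$. Then $p=1/(\Lambda R)$ and $R^2=N/\Lambda\ge\sqrt N$. We get $\Lambda\ln\Lambda\le c'\ln N\le c_0\ln R$ and $10\Lambda+2\le n$, so Proposition 1 applies. ∎

## B Proofs for Loops and Swerves

*Proof (of Lemma 1).* Let $\alpha$ denote the heading relative to the midpoint of $I$. Cut one component of $3I\setminus2I$ into three equal parts. Consider the $3\times3$ matrix of the averages of
$$1,\qquad \sin\alpha/\lambda,\qquad(1-\cos\alpha)/\lambda^2$$
over these parts. A nonzero linear combination of the three functions has at most two zeros on $3I$, so it cannot have three vanishing averages. Hence the matrix is invertible. The same holds for its limit as $\lambda\to0$, where the functions become $1,u,u^2/2$ with $u=\alpha/\lambda$. By compactness, the inverse is uniformly bounded.

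So there are three values of magnitude $O(\eta R)$ that contribute exactly $X$ to (2) on the first component. Likewise, three values contribute $-X$ on the second. All partial integrals lie in $O(\eta)P(I)$. ∎

*Proof (of Lemma 2).* Each heading lies in $3I$ for $O(1)$ spreading slots and for $O(1)$ slots of each level. So (a) and (b) follow by summing the bounds of Lemma 1.

For (c), note that $\min\{R\lambda,1/\lambda\}\le\sqrt R$ and $\lambda_k\le R^{-1/2}$. Thus all swerves together move $Z(\theta)$ by a vector with $\theta$-coordinates $t=O(\eta\sqrt R)$ and $y,z=O(\eta)$. At the time of $Z(\theta)$, the reference circle has heading $\theta+t/(2R)$ and is at distance at most $|y|+|z|+t^2/R$. ∎

The next lemma bounds the probability that a conflict is still possible after a random swerve.

**Lemma 5.** *Let $Z$ be a loop that is fixed except for a swerve by a uniform $X\in\eta_IP(I)$, where $I$ has length $\lambda$ and $\eta_I\le1$. Let $Y$ be a fixed loop, $0\le\mu\le\lambda/2$, and $\gamma>0$. Let $E$ be the event that there are $\theta\in I$ and $q\in Z(\theta)+P(\theta,\mu)$ such that, at the time of $q$, the loop $Y$ is within distance $p$ of $q$ and its heading is at angle $\beta\ge\gamma-\lambda$ from $\theta$. Then*
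$$\Pr[E]=O(\delta/\eta_I^3),\qquad\text{where }\delta=\frac{R\mu^2+p/\gamma}{R\lambda^2}.$$

*Proof.* We may assume that $\delta$ is below a small constant. By periodicity, we regard $I$ as an interval of $\mathbb R$. Write $P=P(I)$. We first show that $E$ forces $Y$ to meet $Z(2I)+O(\delta)P$.

The point of $Z$ at the time of $q$ has heading within $\mu$ of $\theta$, so it lies in $Z(2I)$. It differs from $q$ by $(0,O(R\mu^2),O(R\mu^3))$ in $\theta$-coordinates, which is in $O(\delta)P$.

The point of $Y$ at that time differs from $q$ by $(0,y,z)$ with $|y|,|z|\le p$. There are two cases.

- If $\beta\le\lambda$, then $\gamma\le2\lambda$ and $p\le2\delta R\lambda^3$. So this difference is in $O(\delta)P$.
- If $\beta>\lambda$, then $\gamma\le2\beta$ and $p\le2\delta R\lambda^2\beta$. Follow $Y$ forwards or backwards for time at most $20p/\beta^2\le40\delta R\lambda$. Its heading changes by at most $\beta/2$. So $z$ increases with time at rate at least $\beta^2/20$, and $y$ changes at rate at most $2\beta$. We therefore reach a point with $z=0$, $t=O(\delta R\lambda)$, and $y=O(p/\beta)=O(\delta R\lambda^2)$. It lies in $q+O(\delta)P$.

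Now $Z(2I)=\Gamma+X$ for a fixed arc $\Gamma$, so $E$ implies $X\in Y-\Gamma+O(\delta)P$. In the norm with unit ball $P$, the arc $\Gamma$ has length $O(1)$. Only the part of $Y$ in a fixed translate of $O(1)P$ matters. Because $Y$ turns monotonically, this part consists of $O(1)$ arcs on which all three coordinates are monotone. So it also has length $O(1)$.

Each of the two sets is thus covered by $O(1/\delta)$ translates of $\delta P$. Hence $X$ lies in a fixed union of $O(\delta^{-2})$ translates of $O(\delta)P$, which has volume $O(\delta)\operatorname{vol}P$. ∎

## C Proof of the Spreading Lemma

*Proof (of Lemma 3).* Let $g$ have center $(t_g,x_g)$ and heading $\varphi$. We consider only aircraft with $f_j(g)>0$. Let $s_j$ be the age of $j$ at time $t_g$. Let $\beta_j$ be the angle between $\varphi$ and the heading of its reference circle at that time.

A loop that passes $g$ has heading within $G/r+2Gr/R=O(1/r)$ of $\varphi$ for the whole duration of the box. So it is within $O(1)$ of $x_g$ at time $t_g$. By Lemma 2(c), the same holds for its reference circle, and $\beta_j=O(1/r)$.

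*Counting aircraft.* For $s\ge1$ and $\beta>0$, we claim
$$\#\{j: s_j\le s,\ \beta_j\le\beta\}=O(1+s\beta).\tag{6}$$
Suppose two of these reference circles are within $1/4$ in position and $1/(4s)$ in heading at time $t_g$. They turn at the same rate, so their relative speed is always at most $1/(4s)$. They therefore stay within $1/2$ during $[t_g-s,t_g+s]$. Modulo $T$, this interval contains the appearance time of the later aircraft. By Lemma 2(c), that appearance was illegal. The pigeonhole principle now gives (6).

*One aircraft.* For a large constant $C_0$ and $s_j\ge C_0r$, we claim
$$f_j(g)=O\left(\frac{r}{\min\{s_j^2,R\}\,(\beta_j+s_j/R)}\right).\tag{7}$$
A passage occurs at an age in $[s_j/2,2s_j]$. Its heading therefore lies in one of $O(1)$ spreading slots of length $\lambda=\Theta(s_j/R)$, in one of at most two periods. Fix such a slot $I$ and period, and condition on all swerves except $X=X_I$. The corresponding arc of the loop is $\Gamma+X$ with $\Gamma$ fixed. Put
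$$B=\eta_IP(I),\qquad A=\eta_IR\lambda^2=\Theta(\min\{s_j^2,R\}/R).$$

Write the headings in $I$ as $\varphi+\alpha$, where $|\alpha-\alpha_0|\le\lambda/2$ and $|\alpha_0|\le\pi$. Both $I$ and the reference heading at $t_g$ are within $O(\lambda)$ of $\theta_j$. So $|\alpha_0|+\lambda=\Theta(\beta_j+\lambda)$. We treat passages with $\alpha\ge0$ and with $\alpha\le0$ separately.

In $\varphi$-coordinates, define the linear form $\chi_\alpha=z\cos(\alpha/2)-y\sin(\alpha/2)$. The $(y,z)$-part of the tangent of $\Gamma$ is
$$(\sin\alpha,1-\cos\alpha)=2\sin(\alpha/2)\,(\cos(\alpha/2),\sin(\alpha/2)).$$
Hence each chord of $\Gamma$ between parameters of the same sign is annihilated by $\chi_\alpha$ for some intermediate $\alpha$.

We choose a vector $U\in B$ as follows.

- If $|\alpha_0|\ge2\lambda$, take the sideways shift $U=(0,Ae^\perp_{\varphi+\alpha_0})$. Then $\chi_\alpha(U)=A\sin(\alpha_0-\alpha/2)$, and $|\alpha_0-\alpha/2|$ lies between $\frac38|\alpha_0|$ and $\frac58|\alpha_0|$.
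- Otherwise, take the time shift $U=(A\lambda,0)$. Then $\chi_\alpha(U)=A\lambda\cos(\alpha/2)$, and $|\alpha|\le\pi/4$.

In both cases, $|\chi_\alpha(U)|=\Omega(A(\beta_j+\lambda))$ throughout the slot.

Suppose that $X_0+\xi U$ and $X_0+\xi'U$ both produce a passage. Then $(\xi-\xi')U$ plus a chord of $\Gamma$ is a difference of two points in the box of $g$. Apply the form $\chi_\alpha$ that annihilates the chord. Both ends of the chord have $\alpha=O(1/r)$, so this form is $O(r/R)$ on such differences. Thus $|\xi-\xi'|\le\delta$, for a bound
$$\delta=O\big(r/(RA(\beta_j+\lambda))\big).$$
Every line $X_0+\mathbb RU$ that meets $B$ meets $2B$ in a $\xi$-interval of length at least $1$. By Fubini's theorem, the vectors in $B$ that produce a passage have volume at most $\delta\operatorname{vol}(2B)=8\delta\operatorname{vol}B$. This proves (7).

*Summation.* By (6), only $O(1)$ aircraft have $s_j<C_0r$. Among the others, consider those with $\beta_j<s_j^{-3/2}$. For every $s\ge2$, (6) shows that $O(1)$ of them have $s_j\in[s,s^{3/2}]$. Since $s_j\le T$, there are $O(\ln\ln R)$ of them in total.

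Group the remaining aircraft by powers of two, with $s_j\in[s,2s)$ and $\beta_j\in[\beta,2\beta)$. Then $r\le s\le T$ and $s^{-3/2}/8\le\beta=O(1/r)$. By (6) and (7), one group contributes
$$O\left(\frac{(1+s\beta)\,r}{\min\{s^2,R\}(\beta+s/R)}\right)=O\left(\frac r{s^2\beta}+\frac rs+r\sqrt{\frac{s\beta}R}\right).$$
For $s^2>R$, we used $R\beta+s\ge\sqrt{R\beta s}$.

For fixed $s$ there are $O(\ln 2s)$ values of $\beta$, and the first two terms sum to $O(r/\sqrt s)$. Summing over $s\ge r$ gives $O(\sqrt r)$. The third term is geometric in both $s$ and $\beta$, and it also sums to $O(\sqrt r)$. ∎

## D Proof of the Dodging Lemma

We use the following form of the local lemma [4, Theorems 1.1 and 2.1, with all weights $2\epsilon$].

> Consider finitely many bad events determined by independent variables. Suppose each has probability at most $\epsilon\le1/20$ and shares variables with at most four others. Then with positive probability none occurs. If an event shares variables with $m$ bad events, then conditioning on the absence of all bad events multiplies its probability by at most $(1-2\epsilon)^{-m}$.

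By integration, the last bound also holds for expectations of nonnegative functions of the same variables.

*Proof (of Lemma 4).* Let $\theta_0$ be the initial heading of the newcomer. A *conflict at $\theta$* with aircraft $j$ means that their distance is below $p$ at the time of $Z(\theta)$. Its *class* is the largest $m\le\ell$ such that the angle between their headings is then at most $\pi/r_m$. Put $\lambda_0=0$ and
$$\gamma_m=\frac1{r_{m+1}}\ \ (m<\ell),\qquad\gamma_\ell=\Big(\frac pR\Big)^{1/3},\qquad b_m=\frac p{\gamma_m},\qquad a_k=R\lambda_k^2,\qquad w_k(m)=\frac{b_m}{a_k+b_m}.$$

We draw the spreading swerves uniformly and then choose levels $\ell,\ell-1,\dots,1$ in turn. At *stage* $k$, exactly the levels at most $k$ are still open. Let $Z_k$ be the loop with the open swerves set to zero. A pair $(j,m)$ *threatens* a slot $I$ at stage $k$ if some choice of the open swerves gives a class-$m$ conflict with $j$ at a heading in $I$. Threats can only disappear as the stages proceed.

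*Step 1: No pair $(j,m)$ with $m\ge k$ threatens one of the four level-$k$ slots closest to $\theta_0$.* Such a conflict would occur at an age $s\le6R\lambda_k\le0.06r_k$ and at an angle at most $\pi/r_k$. By periodicity, the distance of the two aircraft at the newcomer's appearance would be at most $p+s\pi/r_k+s^2/R<1$. This is illegal.

*Step 2: At stage $k$, at most $K\sqrt{r_k}$ pairs $(j,k)$ threaten a given level-$k$ slot $I$.* Let $\varphi$ be its midpoint and $r=r_k$. By Lemma 2(b), every completion $Z$ has $Z(I)\subseteq Z_k(\varphi)+O(1)P(I)$. Recall that $p\le1/R$ and $r^2\le R$. So aircraft $j$ has a point with $\varphi$-coordinates $(O(r),O(r^2/R),O(r/R))$ relative to $Z_k(\varphi)$, and with heading within $O(1/r)$ of $\varphi$.

Shift time by a multiple of $T$, and round $Z_k(\varphi)$ and $\varphi$ to the grids of Definition 2. By (3), this changes the coordinates by $O(r/R^2)$. We fix $G$ larger than the resulting constants. Then all these aircraft pass one gate of size $r$, and sparseness applies.

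*Step 3: One level.* Suppose $(j,m)$ with $m\ge k$ threatens the level-$k$ slot $I$ at stage $k$. If level $k$ is drawn uniformly, then
$$\Pr[(j,m)\text{ threatens }I\text{ at stage }k-1]\cdot w_{k-1}(m)\le C_18^k\,w_k(m)\tag{8}$$
for an absolute constant $C_1\ge1$.

If $b_m>a_k$, this is trivial, because $w_k(m)>1/2$. Let $b_m\le a_k$. By Step 1, $I$ carries a swerve. Every class-$m$ conflict has angle at least $\gamma_m-\lambda_k$. For $m<\ell$, this follows from the definition of class. For $m=\ell$, it holds because $R\gamma_\ell^2=b_\ell\le a_k$ gives $\gamma_\ell\le\lambda_k$.

Condition on the other swerves of level $k$. By Lemma 2(b), Lemma 5 applies to $Z_{k-1}$ with $\mu=\lambda_{k-1}$ and $\gamma=\gamma_m$. It bounds the probability by $O(8^k)(a_{k-1}+b_m)/a_k$. Since $b_m/a_k\le2w_k(m)$, (8) follows.

*Step 4: Budgets.* Put $\varepsilon_0=1$ and $\varepsilon_k=\varepsilon_{k-1}/(40C_116^k)$, so that $1/\varepsilon_k=2^{O(k^2)}$. We claim
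$$K\sqrt{r_k}\,w_k(k)\le\varepsilon_k/2\qquad(1\le k\le\ell).\tag{9}$$
For $k<\ell$, the left side is at most
$$K\sqrt{r_k}\,b_k/a_k=O\big(KpR\,r_{k+1}r_k^{-3/2}\big)\le c_1\,2^{O(k^2)-k^3/2}.$$
So one sufficiently small $c_1$ works for all $k$.

For $k=\ell$, we have $\ell=O((\ln R)^{1/3})$, so $2^{O(\ell^2)}=R^{o(1)}$. Hence $r_\ell=R^{1/2-o(1)}$, and both $a_\ell$ and $\varepsilon_\ell$ are $R^{-o(1)}$. Since $b_\ell\le R^{-1/3}$, the left side is at most $R^{1/4-1/3+o(1)}$. This proves (9) for large $R$.

*Step 5: The construction.* We maintain the following invariant at each stage $k\ge1$.

> For every level-$k$ slot, the pairs $(j,m)$ with $m\ge k$ that threaten it satisfy $\sum w_k(m)\le\varepsilon_k$.

At stage $\ell$, it follows from Step 2 and (9), whatever the spreading swerves are.

Suppose it holds at stage $k$. For a level-$k$ slot $I$, let $B_I$ be the event that the pairs with $m\ge k$ that still threaten $I$ at stage $k-1$ have $\sum w_{k-1}(m)>\varepsilon_{k-1}/2$. By (8) and Markov's inequality, $\Pr[B_I]\le2^{-k}/20$. The event depends only on the level-$k$ swerves on $I$ and its two neighbors. So the local lemma applies, and we draw level $k$ uniformly *conditioned on no $B_I$ occurring*.

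If $k\ge2$, each slot of level $k-1$ lies in a slot of level $k$. The classes $m\ge k$ therefore contribute at most $\varepsilon_{k-1}/2$ to it. Class $k-1$ contributes at most $\varepsilon_{k-1}/2$ by Step 2 and (9). So the invariant is preserved.

If $k=1$, the remaining threats to each slot have total weight at most $1/2$. Since $w_0=1$, there are none. Thus the final loop has no conflict.

*Step 6: The distribution.* Let $\Pr_0$ refer to independent uniform swerves, and $\Pr_1$ to the construction above. Let $J$ be a level-1 slot, and let $F$ be an event determined by the loop on $2J$. Then $F$ depends on $O(1)$ swerves per level. The conditioning at level $k$ multiplies the expectation of a nonnegative function of these swerves by at most $\exp(O(2^{-k}))$. Integrating out levels $1,2,\dots,\ell$ in turn gives $\Pr_1[F]=O(\Pr_0[F])$.

Now fix a gate $g$ with heading $\varphi$. During its time span, a loop turns by less than $1$. This span thus splits into at most two parts on which $t$, $y$, $z$, and the angle to $\varphi$ are monotone. So the set of $\theta$ at which the loop passes $g$ has at most two components, and they are closed intervals.

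Let $F_J$ be the event that the left endpoint of a component lies in $J$, with the slots taken half-open. It is determined by the loop on $2J$. Therefore
$$\tilde f_i(g)\le\sum_J\Pr\nolimits_1[F_J]=O\Big(\sum_J\Pr\nolimits_0[F_J]\Big)=O(f_i(g)).\qquad∎$$

## E Proof of the Upper Bound

*Proof (of Proposition 2).* If $n\le\ln R/\ln\ln R$, the traffic is trivially $n$-sparse. The protocol files any outcome given by Lemma 4 with $K=n$.

Otherwise, we maintain $K$-sparseness for $K=C_2\ln R/\ln\ln R$, with a constant $C_2\ge1$ determined below. For large $R$, we have $K\le\ln R$.

Tile the plane by squares of side $R$. For a square $S$, let $\mathcal G_S$ consist of the gates whose center lies within spatial distance $10R$ of $S$. An admissible loop that starts in $S$ passes only gates in $\mathcal G_S$. Moreover, $|\mathcal G_S|=R^{O(1)}$, and each gate belongs to $O(1)$ of these sets.

Among the aircraft that have appeared in $S$ so far, let $N_S(g)$ count those that pass $g$. Let $F_S(g)$ be the sum of $\tilde f_j(g)$ over all aircraft that have appeared in $S$. With $\kappa=\frac12\ln\ln R$ and $r_g$ the size of $g$, define
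$$\Psi_S=\sum_{g\in\mathcal G_S}\exp\left(\frac{\kappa N_S(g)-\exp(\kappa)F_S(g)}{\sqrt{r_g}}\right).$$
Initially, $\Psi_S=|\mathcal G_S|$.

Suppose the traffic is $K$-sparse and an aircraft appears in $S$. Lemma 4 supplies a random conflict-free loop. For $w\ge1$ and an indicator variable $\xi$ with mean $\tilde f$, convexity gives
$$\mathbb E\exp(\kappa\xi/w)=1+\tilde f\,(\exp(\kappa/w)-1)\le\exp\big(\tilde f\exp(\kappa)/w\big).$$
So the expected new value of $\Psi_S$ is at most its old value. The protocol files a conflict-free outcome that does not increase $\Psi_S$.

Each term of $\Psi_S$ is then at most $|\mathcal G_S|$. By Lemmas 3 and 4,
$$\kappa N_S(g)\le\sqrt{r_g}\,\ln|\mathcal G_S|+\sqrt{\ln R}\cdot O(\sqrt{r_g}\ln\ln R)=O(\sqrt{r_g}\ln R).$$
Summing over $O(1)$ squares shows that $g$ is passed by $O(\sqrt{r_g}\ln R/\ln\ln R)$ aircraft. The implied constant does not depend on $K$ or $p$, and we let $C_2$ be at least this constant. So sparseness is preserved in every round, and $c_*=\min\{1,c_1/C_2\}$ suffices. ∎

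*Proof (of the upper bound in Theorem 1).* Let $N=R/p$, $\Lambda=\min\{n,L\}/c_*$, and $D=\sqrt{\Lambda Rp}$. After rescaling to $D=1$, we have $p=1/(\Lambda R)$ and $R=\sqrt{N/\Lambda}\le N$. If $N$ exceeds a suitable absolute constant, then $R\ge R_*$ and $\ln R/\ln\ln R\le L$. So Proposition 2 applies.

For bounded $N$, let every aircraft circle with radius $R$. Any two positions of one aircraft are then within $2R$ of each other. Hence $H_n\le4R+p=O(\sqrt{Rp})$. ∎
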